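\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Proportional Hazards Model with Differential Regularization:\\ The Effect of a Smooth Spatial Covariate\\ Is Estimated on the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial Proportional Hazards (PH) models with a Laplacian penalty are applied to covariates that are smooth functions of location, such as the distance from an earthquake. The likelihood cannot separate such a covariate from the spatial effect, yet the finite element estimator returns a coefficient and a standard error. This paper determines what they mean. On fine meshes the coefficient converges to a regression of normal derivatives along the boundary of the domain, weighted by the fourth root of the event density. The Hessian standard error is asymptotically twice the true one. Removing one arbitrarily small lake from the map can move the limit to any real number. If the Neumann condition implicit in the penalty is true, the estimator is consistent for all covariates with nonzero boundary flux exactly when the mesh size is $o(\lambda^{1/5})$, where $\lambda$ is the smoothing parameter. The minimax rate over an $H^2$ ball is then $n^{-1/8}$, and the estimator attains it.
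\end{abstract}

\section{Introduction}\label{sec:intro}

The proportional hazards (PH) model of \citet{cox} is often fitted to event times recorded at known locations. \citet{tf} add to its linear predictor a smooth spatial effect $h$ on an irregular planar domain $\Omega$. Like \citet{sangalli}, they penalize $\int_\Omega(\Delta h)^2$ and discretize with finite elements, and they adopt a Neumann boundary condition to ease the computation. Their second application concerns the times at which smartphones detected an earthquake. Its only covariate is the distance from the hypocentre, whose coefficient is estimated as $-1.124$ with standard error $0.102$.

This covariate is a smooth function $x$ of location. Any multiple of it can be moved into $h$ without changing the likelihood, and still the procedure returns a definite number with a small standard error. We ask what this number estimates, and whether the standard error is right.

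The question belongs to the study of spatial confounding. \citet{rice}, \citet{dwa} and \citet{gilbert} obtain asymptotic results when the covariate has a non-spatial component. \citet{datta} and \citet{huang} characterize estimability when the covariate is a random field, and the latter gives minimax rates for spectral observations. In these works the information comes from the roughness of the covariate throughout the domain. Hypocentral distance has no such roughness. \citet{dmk} point out that for a fully spatial covariate the penalty decides how the effect is apportioned. They and \citet{pan} give finite-sample formulas in terms of smoothing or precision matrices.

The closest asymptotic results concern Gaussian regression with a fixed covariance. For a covariate outside the Cameron--Martin space, \citet{bw} prove that generalized least squares is consistent if the rest of the mean lies in that space, and tends to zero if the whole mean does. \citet{bolin} works with Neumann conditions and finite elements. He obtains the limit law for covariates inside the space, and consistency for covariates outside it. A smooth covariate can fall outside merely by violating the boundary condition. For such a covariate these results give no rate. Nor do they give the limit when the boundary flux of the true surface is not proportional to that of the covariate, as must be expected when the boundary is drawn by the analyst.

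In this work we find the limit, the rate and the limit law for the penalized partial likelihood estimator as it is implemented. Let $f_0$ be the total effect of location on the log hazard, $w$ the spatial density of observed events, and $\dn$ the outward normal derivative. On fine meshes the estimator converges to
\begin{equation}\label{eq:star}
\beta^*(\Omega)=\frac{\int_{\partial\Omega}w^{1/4}\,\dn x\;\dn f_0}{\int_{\partial\Omega}w^{1/4}\,(\dn x)^2}.
\end{equation}
The association between covariate and hazard inside the domain plays no part in this limit. We also prove that the Hessian standard error is too large by a factor of two, locate the mesh size at which consistency breaks down, and determine the minimax rate.

Several ingredients are classical. Boundary effects of smoothing splines were analysed by \citet{rr}, and the local bandwidth $(\lambda/w)^{1/4}$ is that of \citet{silverman}. In one dimension, \citet{es} add polynomial terms on purpose to absorb violated boundary conditions. The gap between Bayesian and sampling variances of splines is discussed by \citet{nychka}. Our proofs use a boundary layer in the manner of \citet{vl}, the mixed formulation of \citet{cr}, a linearization at the population maximizer as in \citet{osullivan}, and the influence function of \citet{lw}.

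Section~\ref{sec:model} states the model and settles identification, and Section~\ref{sec:est} recalls the estimator. Section~\ref{sec:asy} contains the main results. Section~\ref{sec:app} returns to the earthquake study, and Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}

Let $\Omega\subset\R^2$ be the region that is triangulated. It is a bounded connected Lipschitz polygon, which may have holes and re-entrant corners. Each subject has a location $\bm P\in\Omega$ and a possibly empty vector $\bm Z$ of individual covariates, and we write $U=(\bm Z,\bm P)$. The event time $T$ has conditional hazard
\[
\lambda_0(t)\exp\{g_0(\bm z,\bm p)\},\qquad g_0(\bm z,\bm p)=\bm z^\top\bm\gamma_0+f_0(\bm p).
\]
For a censoring time $C$, we observe $n$ independent copies of $(Y,\delta,U)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$.

The analyst includes a further covariate $x(\bm P)$, with $x$ a known function, and models $f_0$ as $\beta x+h$ with $h$ in
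\[
\mathcal H=\Big\{h\in H^2(\Omega):\ \dn h=0\text{ on }\partial\Omega,\ \int_\Omega h=0\Big\}.
\]
Constants are absorbed by $\lambda_0$, so we take $\int_\Omega x=\int_\Omega f_0=0$. We say that \emph{the Neumann model holds} if $f_0=\beta_0x+h_0$ for some $\beta_0\in\R$ and $h_0\in\mathcal H$. This is assumed only where stated.

\begin{assumption}\label{as:1}
(i) $T$ and $C$ are independent given $U$. For some $\tau>0$ we have $C\le\tau$ and $0<\int_0^\tau\lambda_0<\infty$, and $\mathbb P(C=\tau\mid U)$ is bounded away from zero.
(ii) $\bm P$ has a density $\pi$ bounded away from zero and infinity, $\bm Z$ is bounded, and $\E\Cov(\bm Z\mid\bm P)$ is positive definite.
(iii) $f_0\in H^2(\Omega)$, and $x\in C^3(\overline\Omega)$ is not affine.
(iv) The event density $w(\bm p)=\pi(\bm p)\,\mathbb P(\delta=1\mid\bm P=\bm p)$ is continuous on $\overline\Omega$.
\end{assumption}

Part (i) describes a study that ends at time $\tau$. Part (ii) says that $\bm Z$, unlike $x(\bm P)$, is not determined by location. Part (iii) keeps $x$ out of every piecewise linear space. Part (iv) gives a meaning to $w$ on the boundary, where it is positive by the other parts.

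\begin{theorem}[Identification]\label{th:id}
Let Assumption~\ref{as:1} and the Neumann model hold. Then $\beta_0$ is identified if and only if $\dn x$ is not identically zero. If the boundary condition is removed from $\mathcal H$, then $\beta_0$ is never identified.
\end{theorem}

The short proof is in Appendix~\ref{app:id}. For these covariates, therefore, the positive definite second moment matrix required in \citet[Theorem~1]{tf} does not suffice. Identification rests on the boundary condition alone.

\section{Estimation via Penalized Likelihood and Finite Elements}\label{sec:est}

\citet{tf} state their theory for $C^1$ elements and compute with linear ones. We study the estimator that is computed. Let $V_\eta$ be the space of continuous piecewise linear functions on a triangulation of $\Omega$ with mesh size $\eta$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The discrete Laplacian $\Delta_\eta:V_\eta\to V_\eta$ is defined by
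\[
(\Delta_\eta h,v)=-(\nabla h,\nabla v)\qquad\text{for all }v\in V_\eta .
\]
If $h$ has nodal values $\mathbf c$, then $\|\Delta_\eta h\|^2=\mathbf c^\top\mathbf R_1\mathbf R_0^{-1}\mathbf R_1\mathbf c$, where $\mathbf R_0$ and $\mathbf R_1$ are the mass and stiffness matrices. No boundary condition is imposed on $V_\eta$. The Neumann condition enters because the boundary term of Green's formula is omitted, so that flux is penalized as curvature.

Let $\mathcal G_n$ be the space of predictors $g=\bm z^\top\bm\gamma+\beta x+h$ with $h\in V_\eta$ and $\int_\Omega h=0$. The estimator $\hat g$, whose $x$-coefficient is $\hat\beta$, maximizes over $\mathcal G_n$
\[
Q_n(g)=\ell_n(g)-\frac\lambda2\|\Delta_\eta h\|^2,\qquad
\ell_n(g)=\frac1n\sum_{i=1}^n\delta_i\Big(g(U_i)-\log\frac1n\sum_{j=1}^n1\{Y_j\ge Y_i\}e^{g(U_j)}\Big).
\]
Let $\hat{\mathbf A}$ and $\hat{\mathbf H}$ be the negative Hessians of $Q_n$ and $\ell_n$ at $\hat g$. The Hessian standard error, used by \citet{tf}, and the sandwich standard error are given by
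\[
\se^2=n^{-1}\big(\hat{\mathbf A}^{-1}\big)_{\beta\beta},\qquad
\hat\sigma^2=n^{-1}\big(\hat{\mathbf A}^{-1}\hat{\mathbf H}\hat{\mathbf A}^{-1}\big)_{\beta\beta}.
\]

Replacing both averages in $\ell_n$ by expectations gives the population versions $\ell$ and $Q$. We denote the maximizer of $Q$ over $\mathcal G_n$ by $g_n$ and its $x$-coefficient by $\beta_n$. For a symmetric bilinear form $F$ we abbreviate $F[a,a]$ to $F[a]$. With $H_g=-\ell''(g)$, the information form for functions of location is
\begin{equation}\label{eq:I}
I[f]=\min_{\bm\gamma}H_{g_0}[f+\bm z^\top\bm\gamma].
\end{equation}

\section{Asymptotic Analysis}\label{sec:asy}

The tuning parameters $\eta$ and $\lambda>0$ are deterministic sequences indexed by $n$.

\begin{assumption}\label{as:2}
(i) $\dn x$ is not identically zero on $\partial\Omega$. (ii) The triangulations are quasi-uniform, $\eta\to0$ and $\lambda\to0$.
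\end{assumption}

The first result holds for every relation between $\eta$ and $\lambda$. It shows that the estimator is asymptotically normal, but never at the parametric rate. Put
\[
m_n=\eta^4+\min(\lambda^{3/4},\lambda/\eta).
\]

\begin{theorem}[Asymptotic Distribution]\label{th:clt}
Let Assumptions~\ref{as:1}--\ref{as:2} hold and let $n(\lambda+\eta^4)\to\infty$. Then $\hat g$ exists and is unique with probability tending to one. There is a deterministic sequence $\sigma_n\to0$, with $n\sigma_n^2\to\infty$, such that
\[
(\hat\beta-\beta_n)/\sigma_n\Rightarrow\mathcal N(0,1),\qquad \hat\sigma/\sigma_n\to_P1 .
\]
Moreover $nm_n\se^2$ is bounded away from zero and infinity in probability.
\end{theorem}

Appendix~\ref{app:clt} gives the proof. It remains to identify $\beta_n$ and $\sigma_n$. We start with meshes that resolve the smoothing length $\lambda^{1/4}$, and define the boundary information
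\[
\Gamma=\frac1{\sqrt2}\int_{\partial\Omega}w^{1/4}(\dn x)^2 .
\]

\begin{theorem}[Boundary Regression]\label{th:bdry}
In the setting of Theorem~\ref{th:clt}, let $\eta=o(\lambda^{1/4})$.

(a) We have $\hat\beta\to_P\beta^*(\Omega)$, as defined in \eqref{eq:star}, and
\[
\sqrt{n\lambda^{3/4}}\,(\hat\beta-\beta_n)\Rightarrow\mathcal N\Big(0,\frac1{4\Gamma}\Big),\qquad n\lambda^{3/4}\,\se^2\to_P\frac1\Gamma .
\]
In particular $\se/\sigma_n\to_P2$.

(b) Suppose also that the Neumann model holds, that $\Delta h_0\in H^1(\Omega)$, and that $\eta=o(\lambda^{3/8})$. Then
\[
\lambda^{-1/4}(\beta_n-\beta_0)\to B/\Gamma,\qquad B=-\int_\Omega\nabla x\cdot\nabla\Delta h_0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:bdry}. The spatial effect reproduces $x$ except in a strip of width about $(\lambda/w)^{1/4}$ along the boundary, where it must bend to reach zero flux. One quarter of the cost of this bending is lack of fit and three quarters is penalty. The Hessian counts both parts, whereas only the first generates sampling variance. This gives the factor two, whatever the domain, covariate or censoring law.

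Under the conditions of part (b), if $n\lambda^{5/4}\to L<\infty$, then
\[
(\hat\beta-\beta_0)/\se\Rightarrow\mathcal N\big(B\sqrt{L/\Gamma},\,1/4\big).
\]
For $\lambda=o(n^{-4/5})$, the nominal $95\%$ interval thus has limiting coverage $2\Phi(3.92)-1\approx0.9999$. For $n^{4/5}\lambda\to\infty$ and $B\ne0$, its coverage tends to zero.

Under the Neumann model $\beta^*(\Omega)=\beta_0$. The next result shows how much this depends on the map.

\begin{theorem}[Dependence on the Domain]\label{th:lake}
Let Assumptions~\ref{as:1} and~\ref{as:2}(i) hold. Suppose that $f_0$ is $C^1$ near an interior point $\bm p_0$ at which $\nabla x$ and $\nabla f_0$ are linearly independent. For every $b\in\R$ and every disc $O$ centred at $\bm p_0$, there is a closed simple polygon $\mathcal L\subset O$, possibly empty, such that $\beta^*(\Omega\setminus\mathcal L)=b$. For samples from the population outside $\mathcal L$, the estimator on $\Omega\setminus\mathcal L$, tuned as in Theorem~\ref{th:bdry}, converges in probability to $b$.
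\end{theorem}

This is also proved in Appendix~\ref{app:bdry}. The hazard of every subject is unchanged, and the excluded fraction of the population is arbitrarily small.

On coarser meshes a second source of information appears, namely the failure of piecewise linear functions to reproduce $x$. Let $\Pi f$ minimize $I[f-v]$ over $v\in V_\eta$. Define the form $d_\eta$ and the discrete flux $b_\eta f\in V_\eta$ by
\[
d_\eta[f,f']=I[f-\Pi f,f'-\Pi f'],\qquad (b_\eta f,v)=\int_{\partial\Omega}v\,\dn f\quad\text{for all }v\in V_\eta.
\]

\begin{theorem}[Mesh Threshold]\label{th:mesh}
Consider the setting of Theorem~\ref{th:clt}.

(a) We have $d_\eta[x]\asymp\eta^4$ and $\|b_\eta x\|^2\asymp\eta^{-1}$. If $\lambda=o(\eta^4)$, then
\[
\hat\beta=\frac{d_\eta[x,f_0]+\lambda(b_\eta x,b_\eta f_0)}{d_\eta[x]+\lambda\|b_\eta x\|^2}+o_P(1),\qquad
\frac{\sigma_n^2}{\se^2}=\frac{d_\eta[x]}{d_\eta[x]+\lambda\|b_\eta x\|^2}+o_P(1).
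\]

(b) Let the Neumann model hold. If $\eta^5/\lambda\to0$, then $\hat\beta\to_P\beta_0$. If $\eta^5/\lambda\not\to0$, then $\hat\beta$ is inconsistent whenever $h_0\in C^3(\overline\Omega)$ is nonzero and $x-h_0$ is a nonconstant affine function.
\end{theorem}

Appendix~\ref{app:mesh} contains the proof, and Table~\ref{tab} collects the three regimes. \citet{tf} allow $n^{a_1}$ basis functions and $\lambda=n^{-a_2}$, with $1/8<a_1<1/2$ and $a_2>1/2$. All three regimes occur in this range, and the consistency condition reads $a_2<5a_1/2$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
Mesh size & $\hat\beta$ is a regression of & Consistent in the Neumann model & Limit of $\se/\sigma_n$\\
\midrule
$\eta\ll\lambda^{1/4}$ & boundary fluxes & yes & $2$\\
$\lambda^{1/4}\ll\eta\ll\lambda^{1/5}$ & discrete boundary fluxes & yes & $\infty$\\
$\lambda^{1/5}\ll\eta$ & discretization errors & not in general & $1$\\
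\bottomrule
\end{tabular}
\caption{The estimator and its Hessian standard error in the three mesh regimes.}\label{tab}
\end{table}

Finally, slow convergence is unavoidable even when the boundary condition is true. Fix $x$, $\lambda_0$, $\bm\gamma_0$ and the law of $(U,C)$. For $M>0$, let $(\beta_0,h_0)$ range over a parameter space of the kind used by \citet{tf},
\[
\Theta_M=\{(\beta,h)\in\R\times\mathcal H:\ |\beta|\le M,\ \|h\|_{H^2}\le M\}.
\]

\begin{theorem}[Minimax Rate]\label{th:minimax}
Let Assumptions~\ref{as:1}(i)--(iii) and~\ref{as:2} hold. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\Theta_M}\ \mathbb P\big(|\tilde\beta-\beta_0|\ge cn^{-1/8}\big)\ge1/4,
\]
where the infimum is over all estimators. If $\lambda\asymp n^{-1}$ and $\eta=O(n^{-1/4})$, then $\hat\beta-\beta_0=O_P(n^{-1/8})$ uniformly over $\Theta_M$.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}.

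\section{Implications for the Empirical Application}\label{sec:app}

The Campi Flegrei domain of \citet{tf} is bounded by the coastline and by a circle of radius $5$ km around the epicentre. Hypocentral distance is smooth, because the source lies at a depth of $2$ km, and it has nonzero flux through the circle. The tuning rule of that paper takes triangles of maximal area $0.1n^{-0.45}$ and selects $\lambda$ among ten fixed multiples of $n^{-0.55}$. On quasi-uniform meshes this gives $\eta\asymp n^{-0.225}=o(\lambda^{3/8})$, as Theorem~\ref{th:bdry} requires.

The grid is finite, so by a union bound the following two conclusions hold however $\lambda$ is selected from it. First, the estimator converges to $\beta^*(\Omega)$. This is a weighted average of the slope $\dn f_0/\dn x$ across the coastline and across the $5$ km cut-off. Second, even if the Neumann model holds with $h_0$ smooth and $B\neq0$, the coverage of the Hessian interval tends to zero, since $n\lambda^{5/4}\to\infty$.

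These are asymptotic statements. We have not reanalysed the $976$ observations, and nothing here suggests that the reported sign is wrong. The results say that the coefficient should be read as a slope at the edge of the study area.

\section{Conclusions}\label{sec:concl}

When a covariate is a smooth function of location, the Neumann condition is the identifying assumption of the spatial PH model. On fine meshes the estimated coefficient is a regression of boundary fluxes, and on coarse meshes it is a regression of discretization errors. The sandwich formula measures its sampling variability correctly in every regime. It does not remove the bias or the dependence on the map.

Our results cover one such covariate, any fixed number of individual covariates, a fixed polygon and linear elements. We have not treated polygons that change with $n$ or elements of higher order. For $\eta\asymp\lambda^{1/4}$ we have normality, and consistency under the Neumann model, but no closed form for the limit outside that model.

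\appendix
\section*{Appendix}
Appendix~\ref{app:id} fixes notation and proves Theorem~\ref{th:id}. Appendices~\ref{app:clt}--\ref{app:minimax} prove the other theorems. They rely on the lemmas of Appendix~\ref{app:lemmas}, of which the first three are deterministic and may be read first.

\section{Notation and Proof of Theorem~\ref{th:id}}\label{app:id}

Put $\epsilon=\lambda^{1/4}$, $\rho=\max(\epsilon,\eta)$ and $D=\rho^{-2}$. Then $m_n=\eta^4+\lambda/\rho$ and $\rho^4\lesssim m_n\lesssim\rho^3$. The symbol $\lesssim$ hides constants that do not depend on $n$, $\eta$ or $\lambda$, and $\rho$ is taken small.

\paragraph{Finite elements.} Let $\cI$ denote nodal interpolation. For $0<\alpha\le1$, $p\ge2$ and $v\in V_\eta$, we use the standard interpolation, inverse and trace inequalities \citep{bs,ds}:
\begin{gather*}
\|u-\cI u\|+\eta\|\nabla(u-\cI u)\|\lesssim\eta^{1+\alpha}\|u\|_{H^{1+\alpha}},\qquad \|u-\cI u\|_\infty\lesssim\eta\|u\|_{H^2},\\
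\|\nabla v\|\lesssim\eta^{-1}\|v\|,\qquad\|v\|_\infty\lesssim\eta^{-2/p}\|v\|_{L^p},\qquad\|u\|^2_{L^2(\partial\Omega)}\lesssim\|u\|\,\|u\|_{H^1}.
\end{gather*}
In particular $\|\Delta_\eta v\|\lesssim\eta^{-2}\|v\|$.

\paragraph{Information forms.} Write $|a|_2^2=\E\,a(U)^2$, and let $\Pn$ be the empirical measure. Let $\nu(dt)=\mathbb P(Y\in dt,\delta=1)$, with empirical version $\hat\nu$. Then $H_g[a,b]=\int\Cov_{g,t}(a,b)\,d\nu(t)$, where the covariance is taken under the law of $U$ reweighted by $1\{Y\ge t\}e^{g(U)}$. The same formula with $\Pn$ and $\hat\nu$ gives $\hat H_g=-\ell_n''(g)$. A variance is a minimal mean squared deviation, so
\begin{equation}\label{eq:tilt}
e^{-2\|d\|_\infty}H_g\le H_{g+d}\le e^{2\|d\|_\infty}H_g,\qquad\text{and likewise for }\hat H_g .
\end{equation}
For the same reason, uniformly over bounded $g$,
\begin{equation}\label{eq:var}
H_g[\bm z^\top\bm\gamma+f]\asymp\Var\{\bm Z^\top\bm\gamma+f(\bm P)\}\asymp|\bm\gamma|^2+\min_c\|f-c\|^2 .
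\end{equation}
The first relation uses that $\mathbb P(Y\ge\tau\mid U)$ is bounded below. For the second, the variance dominates $\bm\gamma^\top\E\Cov(\bm Z\mid\bm P)\bm\gamma$, which controls $\bm\gamma$, and the triangle inequality then controls $f$.

Call a sequence of forms $I_n$ on $L^2(\Omega)$ \emph{regular} if $I_n[f]\asymp\min_c\|f-c\|^2$. Say that it has \emph{weight} $w$, a positive continuous function, if also
\begin{equation}\label{eq:weight}
|I_n[f,f']-(wf,f')|\le o(1)\|f\|\,\|f'\|+O(1)\|f\|_{L^1}\|f'\|_{L^1}
\end{equation}
uniformly in $f$ and $f'$. The plain form $\min_c\|f-c\|^2$ has weight $1$.

The form $I$ of \eqref{eq:I} is regular by \eqref{eq:var}, and its weight is the event density. Indeed, $d\nu(t)=\E[1\{Y\ge t\}e^{g_0(U)}]\lambda_0(t)\,dt$. Hence $H_{g_0}[f,f']=(wf,f')-\int\bar f\bar f'\,d\nu$, where the risk-set mean satisfies $|\bar f(t)|\lesssim\|f\|_{L^1}$. Minimizing over $\bm\gamma$ subtracts another term of order $\|f\|_{L^1}\|f'\|_{L^1}$, because $|H_{g_0}[f,z_j]|\lesssim\|f\|_{L^1}$. Any sequence with $I_n=(1+o(1))I$, as quadratic forms, has the same weight.

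\paragraph{Residual energy.} For regular $I_n$ and $f\in H^2(\Omega)$, define
\[
\cE(f)=\min_{v\in V_\eta}\big\{I_n[f-v]+\lambda\|\Delta_\eta v\|^2\big\}.
\]
Let $Sf$ be the minimizer with $\int_\Omega Sf=\int_\Omega f$. Put $r_f=f-Sf$ and $y_f=\epsilon^2\Delta_\eta Sf$. The normal equations are
\begin{equation}\label{eq:normal}
I_n[r_f,v]=\epsilon^2(y_f,\Delta_\eta v)=-\epsilon^2(\nabla y_f,\nabla v)\qquad(v\in V_\eta).
\end{equation}
The functional $\cE$ is quadratic, with bilinear form $\cE(f,f')=I_n[r_f,r_{f'}]+(y_f,y_{f'})=I_n[r_f,f']$.

\begin{proof}[Proof of Theorem~\ref{th:id}]
By Assumption~\ref{as:1}(i), the law of the data determines the conditional hazard on $[0,\tau]$, and hence $g_0$ up to a constant. By \eqref{eq:var} it determines $\bm\gamma_0$ and $f_0$. It depends on $(\beta_0,h_0)$ only through $f_0$. For every $\beta$, the function $f_0-\beta x$ is centred and lies in $H^2(\Omega)$. It lies in $\mathcal H$ exactly when $(\beta-\beta_0)\dn x=0$.
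\end{proof}

\section{Proof of Theorem~\ref{th:clt}}\label{app:clt}

Steps 1--3 assume only $D^2=O(n)$. Their bounds do not use Assumption~\ref{as:1}(iv) and are uniform over bounded sets of $f_0$ in $H^2(\Omega)$.

We twice use the following fact. Let $F$ be a smooth concave function on a Euclidean space. If $-F''\ge c$ on the ball of radius $\rho$ about $g$ and $\|F'(g)\|<c\rho$, then $F$ has a unique maximizer, which lies within $\|F'(g)\|/c$ of $g$. Indeed, the radial derivative at distance $t\le\rho$ is at most $\|F'(g)\|-ct$.

\paragraph{Step 1: a supremum norm bound.} For $g=\bm z^\top\bm\gamma+\beta x+h\in\mathcal G_n$, put $J[g]=\|\Delta_\eta h\|^2$ and $\|g\|_n^2=|g|_2^2+\lambda J[g]$. Let $\|\cdot\|_*$ be the dual norm. In this step $\cE$ and $S$ refer to the plain form.

By \eqref{eq:var}, $|\bm\gamma|\lesssim\|g\|_n$ and $\beta^2\cE(x)\le\|\beta x+h\|^2+\lambda J[g]\lesssim\|g\|_n^2$. Write $\beta x+h=\beta r_x+v$ with $v=h+\beta Sx$. Then $\|v\|+\epsilon^2\|\Delta_\eta v\|\lesssim\|g\|_n$. Lemmas~\ref{lem:sup} and~\ref{lem:orders}(c) now give
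\begin{equation}\label{eq:sup}
\|g\|_\infty\lesssim\sqrt D\,\|g\|_n,\qquad\text{equivalently}\qquad\Big\|\sum\nolimits_je_j^2\Big\|_\infty\lesssim D,
\end{equation}
where $(e_j)$ is a $\|\cdot\|_n$-orthonormal basis of $\mathcal G_n$.

\paragraph{Step 2: the population maximizer.} Since $\ell'(g_0)=0$,
\begin{equation}\label{eq:mean}
\ell'(g)[a]=-\int_0^1H_{g_0+t(g-g_0)}[g-g_0,a]\,dt .
\end{equation}
Let $g^\circ=\bm z^\top\bm\gamma_0+Sf_0$. Lemma~\ref{lem:orders} and \eqref{eq:mean} give $\|g^\circ-g_0\|_\infty\lesssim\rho^{1/2}$ and $\|Q'(g^\circ)\|_*\lesssim\cE(f_0)^{1/2}\lesssim\rho^{3/2}$. By \eqref{eq:sup}, the ball of radius $\rho$ about $g^\circ$ is bounded in supremum norm, so $-Q''\gtrsim1$ on it. Hence $g_n$ exists, $\|g_n-g^\circ\|_n\lesssim\rho^{3/2}$, and
\begin{equation}\label{eq:popsup}
\|g_n-g_0\|_\infty\lesssim\rho^{1/2}.
\end{equation}

Put $H=H_{g_n}$ and $\tilde H=\int_0^1H_{g_0+t(g_n-g_0)}\,dt$. Let $I_n$ and $\tilde I_n$ be obtained from them as in \eqref{eq:I}. From now on $\cE$ and $\tilde\cE$ denote their residual energies. By \eqref{eq:tilt} and \eqref{eq:popsup}, both forms equal $(1+o(1))I$.

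By \eqref{eq:mean}, the equation $Q'(g_n)=0$ says that $g_n$ minimizes $\tilde H[g-g_0]+\lambda J[g]$. Minimizing first over $\bm\gamma$ and $h$ leaves $\tilde\cE(f_0-\beta x)$. We obtain the exact formula
\begin{equation}\label{eq:betan}
\beta_n=\tilde\cE(x,f_0)/\tilde\cE(x).
\end{equation}

Let $A=H+\lambda J$, so that $A[g]\asymp\|g\|_n^2$. Let $r$ minimize $A$ among the elements of $\mathcal G_n$ with $x$-coefficient $1$. Then $r=r_x+\bm z^\top\bm\gamma_r$, where $r_x$ is built from $I_n$ and $|\bm\gamma_r|\lesssim\|r_x\|\asymp|r|_2$. Also $H[r]=I_n[r_x]$, and $A[g,r]=\beta\,\cE(x)$ for every $g$ with $x$-coefficient $\beta$. We define
\begin{equation}\label{eq:sigma}
\sigma_n^2=\frac{I_n[r_x]}{n\,\cE(x)^2}.
\end{equation}

\paragraph{Step 3: linearization.} Put $\mu_t[a]=\E[1\{Y\ge t\}e^{g_n(U)}a(U)]$ and $\bar a(t)=\mu_t[a]/\mu_t[1]$. Define
\[
\psi_a=\delta\{a(U)-\bar a(Y)\}-\int1\{Y\ge t\}e^{g_n(U)}\{a(U)-\bar a(t)\}\frac{d\nu(t)}{\mu_t[1]},
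\]
and note that $|\psi_a|\lesssim|a(U)|+|a|_2$. Let $G[a]=\Pn\psi_a-\E\psi_a$ and $R=\ell_n'(g_n)-\ell'(g_n)-G$. Let $u\in\mathcal G_n$ solve $A[u,\cdot]=G$. Then $\E\|u\|_n^2\lesssim\sum_j\E\,G[e_j]^2\lesssim D/n$, so $\|u\|_\infty=O_P(D/\sqrt n)=O_P(1)$.

For a point $\omega=(\bm z,\bm p)$, let $k_\omega$ represent evaluation at $\omega$ in the inner product $A$. Then $u(\omega)=G[k_\omega]$, and \eqref{eq:sup} gives $|k_\omega|_2^2+\|k_\omega\|_\infty\lesssim D$. So $u(\omega)$ is an average of $n$ independent centred variables whose variance and supremum are $O(D)$. At $\omega=U_1$, the first observation contributes $O(D/n)$. Given $U_1$, the contribution of the others has fourth moment $O(D^2/n^2+D^3/n^3)$. Therefore
\begin{equation}\label{eq:u4}
\Pn u^4=O_P(D^2/n^2).
\end{equation}

Since $Q'(g_n)=0$, Taylor's formula gives, for $a,d\in\mathcal G_n$,
\begin{equation}\label{eq:taylor}
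Q_n'(g_n+d)[a]=G[a]-A[d,a]+R[a]-(\hat H_{g_n}-H)[d,a]+T_d[a].
\end{equation}
The remainder $T_d[a]$ is an integral of mixed third central moments of $(a,d,d)$ under empirical risk-set laws. With probability tending to one, all risk sets contain a fixed positive fraction of the sample. These laws then give each observation mass $O(e^{2\|d\|_\infty}/n)$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:T}
|T_d[a]|\lesssim e^{2\|d\|_\infty}(\Pn a^2)^{1/2}(\Pn d^4)^{1/2}.
\end{equation}

Take $d=u$ in \eqref{eq:taylor}. By Lemma~\ref{lem:emp}, \eqref{eq:u4} and \eqref{eq:T},
\[
\|Q_n'(g_n+u)\|_*=O_P(D^{5/4}/n)=o_P(\rho).
\]
On the ball of radius $\rho$ about $g_n+u$ we have $\|g-g_n\|_\infty=O_P(1)$. By \eqref{eq:tilt} and Lemma~\ref{lem:emp}, $-Q_n''\ge c_n$ on this ball, where $1/c_n=O_P(1)$. Hence, with probability tending to one, $\hat g$ exists, is unique, and equals $g_n+u+e$ with $\|e\|_n=O_P(D^{5/4}/n)$. Moreover,
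\[
\Pn e^4\le\|e\|_\infty^2\,\Pn e^2=O_P(D^6/n^4)=O_P(D^2/n^2).
\]
Thus $d=\hat g-g_n$ satisfies $\|d\|_n=O_P(\sqrt{D/n})$, $\|d\|_\infty=O_P(D/\sqrt n)$ and $\Pn d^4=O_P(D^2/n^2)$. With this $d$ and $a=r$, the left side of \eqref{eq:taylor} vanishes. Lemma~\ref{lem:emp} and \eqref{eq:T} give
\begin{equation}\label{eq:bahadur}
\cE(x)\,(\hat\beta-\beta_n)=G[r]+O_P(|r|_2D/n).
\end{equation}

\paragraph{Step 4: the limit law.} Now let $D^2=o(n)$, so that the remainder in \eqref{eq:bahadur} is $o_P(|r|_2/\sqrt n)$. By \eqref{eq:popsup}, replacing $g_n$ by $g_0$ in the definition of $\psi_r$ changes it by $o(|r|_2)$ in $L^2$. After this replacement, $\psi_r$ is the integral of $r(U)-\bar r(t)$ against the counting process martingale, whose variance is $H_{g_0}[r]$. Hence $\Var\psi_r=(1+o(1))I_n[r_x]$.

Lemma~\ref{lem:orders}(c) gives $\|\psi_r\|_\infty\lesssim\|r\|_\infty\lesssim\sqrt D|r|_2=o(\sqrt n|r|_2)$. Lindeberg's theorem now yields $(\hat\beta-\beta_n)/\sigma_n\Rightarrow\mathcal N(0,1)$. The same lemma gives $\sigma_n^2\le1/(n\cE(x))\lesssim1/(n\rho^4)\to0$ and $n\sigma_n^2\gtrsim\rho^4/m_n^2\gtrsim\rho^{-2}\to\infty$.

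\paragraph{Step 5: standard errors.} Let $\hat A=\hat H_{\hat g}+\lambda J$, and let $\hat r$ minimize $\hat A$ among the elements with $x$-coefficient $1$. Block inversion gives $n\se^2=1/\hat A[\hat r]$ and $n\hat\sigma^2=\hat H_{\hat g}[\hat r]/\hat A[\hat r]^2$. Since $\|\hat g-g_n\|_\infty=o_P(1)$, \eqref{eq:tilt} and Lemma~\ref{lem:emp} give $\hat A=(1+o_P(1))A$. Therefore
\begin{equation}\label{eq:se}
n\,\cE(x)\,\se^2\to_P1,
\end{equation}
and $\cE(x)\asymp m_n$ by Lemma~\ref{lem:orders}(b).

Relation \eqref{eq:tilt} and Lemma~\ref{lem:emp} also give $\hat H_{\hat g}[r]=(1+o_P(1))H[r]$ and $\|(\hat H_{\hat g}-H)[\cdot,r]\|_*=o_P(|r|_2)$. The element $\hat r-r$ has $x$-coefficient zero, so $\hat A[\hat r-r]=-(\hat H_{\hat g}-H)[\hat r-r,r]$. It follows that $\|\hat r-r\|_n=o_P(|r|_2)$. Hence $\hat H_{\hat g}[\hat r]/H[r]\to_P1$ and $\hat\sigma/\sigma_n\to_P1$. \qed

\section{Proofs of Theorems~\ref{th:bdry} and~\ref{th:lake}}\label{app:bdry}

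\begin{proof}[Proof of Theorem~\ref{th:bdry}]
(a) Both $I_n$ and $\tilde I_n$ have weight $w$. Lemma~\ref{lem:layer}(b) and polarization give
\[
\epsilon^{-3}\tilde\cE(x,f)\to\frac1{\sqrt2}\int_{\partial\Omega}w^{1/4}\,\dn x\,\dn f\qquad(f\in H^2(\Omega)).
\]
By \eqref{eq:betan}, $\beta_n\to\beta^*(\Omega)$. The lemma also gives $\epsilon^{-3}\cE(x)\to\Gamma$ and $\epsilon^{-3}I_n[r_x]\to\Gamma/4$. Now apply \eqref{eq:sigma}, \eqref{eq:se} and Theorem~\ref{th:clt}.

(b) By \eqref{eq:betan}, $\beta_n-\beta_0=\tilde\cE(x,h_0)/\tilde\cE(x)$. It suffices to prove that $\tilde\cE(x,h_0)/\lambda\to B$. Build $S$, $r_x$ and $y_x$ from $\tilde I_n$. By \eqref{eq:normal} with $v=\cI h_0$, and Green's formula for $h_0$,
\[
\lambda^{-1}\tilde\cE(x,h_0)=\epsilon^{-4}\tilde I_n[r_x,h_0-\cI h_0]+\epsilon^{-2}(\nabla y_x,\nabla(h_0-\cI h_0))+(\Delta_\eta Sx,\Delta h_0).
\]
By Lemma~\ref{lem:layer}(a), the first two terms are $O(\epsilon^{-5/2}\eta^2)$ and $O(\epsilon^{-3/2}\eta)$. Both tend to zero.

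Let $q_n\in V_\eta$ be the Scott--Zhang interpolant of $\Delta h_0$, so that $\|q_n-\Delta h_0\|\lesssim\eta$ and $q_n\to\Delta h_0$ in $H^1$ \citep{bs}. The third term equals $-(\nabla Sx,\nabla q_n)+O(\epsilon^{-1/2}\eta)$. It tends to $B$, since $\|\nabla r_x\|\lesssim\epsilon^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lake}]
For a union of segments $\mathcal C$, put $\Psi(\mathcal C)=\int_{\mathcal C}w^{1/4}\,\dn x\,\dn(f_0-bx)$. This does not depend on the sign of the normal. We need $\Psi(\partial\Omega)+\Psi(\partial\mathcal L)=0$. If $\Psi(\partial\Omega)=0$, take $\mathcal L$ empty. Suppose that $\Psi(\partial\Omega)>0$, the other case being symmetric.

The vectors $\nabla x$ and $\nabla(f_0-bx)$ are linearly independent at $\bm p_0$. So some unit vector $\bm e$ has scalar products of opposite signs with them. Shrink $O$ so that $\overline O\subset\Omega$ and, on $O$, the integrand is at most $-c<0$ for $\mathbf n=\pm\bm e$ and is bounded in modulus by $c'$ for every normal.

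Inside a square of side $l$ contained in $O$, take a rectilinear comb $\mathcal L_1$ with $j$ teeth of length $l/2$ orthogonal to $\bm e$. Its edges with normal $\pm\bm e$ have total length at least $jl$, and the others have total length $2l$. Thus $\Psi(\partial\mathcal L_1)\le-cjl+2c'l<-\Psi(\partial\Omega)$ for large $j$.

For $0<t\le1$, let $\mathcal L_t=\bm p_0+t(\mathcal L_1-\bm p_0)$. The function $t\mapsto\Psi(\partial\mathcal L_t)$ is continuous and tends to zero with $t$. It therefore equals $-\Psi(\partial\Omega)$ for some $t$, and we take $\mathcal L=\mathcal L_t$. If $O$ is small, conditioning on $\bm P\notin\mathcal L$ preserves the assumptions and multiplies $w$ by a constant. So Theorem~\ref{th:bdry} applies on $\Omega\setminus\mathcal L$.
\end{proof}

\section{Proof of Theorem~\ref{th:mesh}}\label{app:mesh}

(a) The two orders of magnitude follow from Lemma~\ref{lem:orders}(a). Let $\epsilon=o(\eta)$ and fix $f\in H^2(\Omega)$. Normalize $\Pi f$ to have the same integral as $f$. For both $v=Sf$ and $v=\Pi f$ we have $\|f-v\|\lesssim m_n^{1/2}$. By \eqref{eq:flux},
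\[
\epsilon^2\|\Delta_\eta v+b_\eta f\|\lesssim\epsilon^2+(\epsilon/\eta)^2m_n^{1/2}=o(m_n^{1/2}).
\]
As $\lambda\|b_\eta f\|^2\lesssim m_n$, both functions satisfy $\lambda\|\Delta_\eta v\|^2=\lambda\|b_\eta f\|^2+o(m_n)$. The minimality of $Sf$ then gives $I_n[r_f]\le d_\eta[f]+o(m_n)$. The minimality of $\Pi f$ gives $I_n[r_f]\ge(1-o(1))d_\eta[f]$. Hence
\[
I_n[r_f]=d_\eta[f]+o(m_n),\qquad\cE(f)=d_\eta[f]+\lambda\|b_\eta f\|^2+o(m_n),
\]
and the same holds for $\tilde I_n$ and $\tilde\cE$. Polarize, and use \eqref{eq:betan}, \eqref{eq:sigma}, \eqref{eq:se} and $\hat\beta-\beta_n\to_P0$.

(b) By \eqref{eq:betan}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:orders}(b),
\begin{equation}\label{eq:bias}
|\beta_n-\beta_0|^2\le\frac{\tilde\cE(h_0)}{\tilde\cE(x)}\lesssim\frac{\rho^4}{m_n}\|h_0\|_{H^2}^2\le\max\Big(\epsilon,\frac{\eta^5}\lambda\Big)\|h_0\|^2_{H^2}.
\end{equation}
This proves consistency when $\eta^5/\lambda\to0$. Otherwise $\lambda=O(\eta^5)$ along a subsequence, and part (a) applies along it. If $x-h_0$ is affine, then $d_\eta[x,h_0]=d_\eta[x]$, while $b_\eta h_0=0$. Therefore
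\[
\hat\beta-\beta_0=\frac{d_\eta[x]}{d_\eta[x]+\lambda\|b_\eta x\|^2}+o_P(1),
\]
and the fraction is bounded away from zero. Such an $x$ is not affine and has nonzero flux, so it meets our assumptions. \qed

\section{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}

\paragraph{Upper bound.} Here $\rho\asymp n^{-1/4}$, so $D^2\asymp n$ and $m_n\asymp n^{-3/4}$. Steps 1--3 of Appendix~\ref{app:clt} apply uniformly over $\Theta_M$. Since $|r|_2^2\lesssim\cE(x)$, \eqref{eq:bahadur} gives $\hat\beta-\beta_n=O_P((nm_n)^{-1/2})=O_P(n^{-1/8})$. By \eqref{eq:bias}, $|\beta_n-\beta_0|\lesssim n^{-1/8}$.

\paragraph{Lower bound.} Let $\epsilon=n^{-1/4}$. We first construct $\xi\in\mathcal H$ with
\begin{equation}\label{eq:xi}
\|x-\xi\|_\infty\lesssim\epsilon,\qquad\|x-\xi\|^2\lesssim\epsilon^3,\qquad\|\xi\|_{H^2}\lesssim\epsilon^{-1/2}.
\end{equation}
Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For each vertex $\bm v$ of $\Omega$, subtract $\chi(|\bm p-\bm v|/(K\epsilon))\{x(\bm p)-x(\bm v)\}$ from $x$, where $K$ is a constant. The result $\tilde x$ is constant within distance $K\epsilon$ of each vertex. Its derivatives of order $j=1,2,3$ are $O(\epsilon^{1-j})$.

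On an edge of length $l$, use arclength $s$ and inward distance $t$ as coordinates. On the rectangle $[K\epsilon,l-K\epsilon]\times[0,2\epsilon]$, subtract $t\chi(t/\epsilon)\,\partial_t\tilde x(s,0)$ from $\tilde x$. If $K$ is large in terms of the angles of $\Omega$, these rectangles are disjoint and each meets only its own edge. The resulting function is $C^2$, has zero flux, and has second derivatives $O(\epsilon^{-1})$. It differs from $x$ by $O(\epsilon)$, and only on a set of area $O(\epsilon)$. Centring it gives \eqref{eq:xi}.

Let $\theta=c_1\epsilon^{1/2}$. For small $c_1$, both $(0,0)$ and $(\theta,-\theta\xi)$ lie in $\Theta_M$. Their log hazards differ by $f=\theta(x-\xi)$. The Kullback--Leibler divergence between the two laws of the sample is
\[
n\,\E_0\big[\delta\{e^{f(\bm P)}-1-f(\bm P)\}\big]\lesssim n\theta^2\epsilon^3=c_1^2 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$ for small $c_1$. Every estimator therefore errs by at least $\theta/2=c_1n^{-1/8}/2$, with probability at least $1/4$, under one of the two laws. \qed

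\section{Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:sup}
Every $v\in V_\eta$ satisfies $\|v\|_\infty\lesssim\rho^{-1}(\|v\|+\epsilon^2\|\Delta_\eta v\|)$.
\end{lemma}

\begin{proof}
We use the following regularity theorem for the Neumann problem \citep{dauge,hmw}. There is $\alpha\in(0,1/2)$, depending on $\Omega$, such that if $u\in H^1(\Omega)$ and the functional $F=(u,\cdot)_{H^1}$ is bounded on $H^{1-\alpha}(\Omega)$, then $\|u\|_{H^{1+\alpha}}\lesssim\|F\|_{(H^{1-\alpha})'}$.

By the inverse inequality, it suffices to show that $\|v\|_\infty\lesssim\rho^{-1}$ when $\|v\|+\rho^2\|\Delta_\eta v\|=1$. Let $q=v-\rho^2\Delta_\eta v$, and let $u\in H^1$ solve
\[
(u,\varphi)+\rho^2(\nabla u,\nabla\varphi)=(q,\varphi)\qquad(\varphi\in H^1).
\]
The left side is an inner product, with norm $N_\rho$ say. Then $N_\rho(u)\le1$, and $v$ is the $N_\rho$-projection of $u$ onto $V_\eta$.

The functional $F=(u+\rho^{-2}(q-u),\cdot)$ has norm $O(\rho^{-2})$ on $L^2$ and $O(\rho^{-1})$ on $H^1$. By interpolation its norm on $H^{1-\alpha}$ is $O(\rho^{-1-\alpha})$. Hence $\|u\|_{H^{1+\alpha}}\lesssim\rho^{-1-\alpha}$, and
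\[
N_\rho(v-\cI u)\le N_\rho(u-\cI u)\lesssim(\eta/\rho)^\alpha.
\]
The Gagliardo--Nirenberg and inverse inequalities give
\begin{gather*}
\|\cI u\|_\infty\le\|u\|_\infty\lesssim\|u\|^{\alpha/(1+\alpha)}\|u\|_{H^{1+\alpha}}^{1/(1+\alpha)}\lesssim\rho^{-1},\\
\|v-\cI u\|_\infty\lesssim\eta^{-\alpha}\|v-\cI u\|_{L^{2/\alpha}}\lesssim\eta^{-\alpha}\rho^{\alpha-1}N_\rho(v-\cI u)\lesssim\rho^{-1}.\qedhere
\end{gather*}
\end{proof}

\begin{lemma}[Boundary layer]\label{lem:layer}
Let $I_n$ be regular and let $f\in H^2(\Omega)$. Put
\[
N(r,y)^2=\|r\|^2+\|y\|^2+\epsilon^2\|\nabla r\|^2+\epsilon^2\|\nabla y\|^2.
\]

(a) If $\eta\le\epsilon$, then $N(r_f,y_f)\lesssim\epsilon^{3/2}\|f\|_{H^2}$.

(b) If $\eta=o(\epsilon)$ and $I_n$ has weight $w$, then, with $\kappa=(w/4)^{1/4}$,
\[
\epsilon^{-3}I_n[r_f]\to\frac14\int_{\partial\Omega}\kappa\,(\dn f)^2,\qquad\epsilon^{-3}\|y_f\|^2\to\frac34\int_{\partial\Omega}\kappa\,(\dn f)^2 .
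\]
\end{lemma}

\begin{proof}
Let $a(r,v)=I_n[r,v]+\int_\Omega r\int_\Omega v$, so that $a(r,r)\asymp\|r\|^2$. On pairs of $H^1$ functions, define the $N$-bounded form
\[
\mathsf B(r,y;v,q)=a(r,v)+\epsilon^2(\nabla y,\nabla v)+(y,q)-\epsilon^2(\nabla r,\nabla q).
\]
By \eqref{eq:normal}, the definition of $y_f$ and Green's formula,
\begin{equation}\label{eq:mixed}
\mathsf B(r_f,y_f;v,q)=\epsilon^2(\Delta f,q)-\epsilon^2\int_{\partial\Omega}q\,\dn f\qquad(v,q\in V_\eta).
\end{equation}
For a large constant $K$,
\begin{align*}
\mathsf B(r,y;Kr+y,Ky-r)&=K\{a(r,r)+\|y\|^2\}+a(r,y)-(r,y)+\epsilon^2\|\nabla r\|^2+\epsilon^2\|\nabla y\|^2\\
&\gtrsim N(r,y)^2 .
\end{align*}
Given $r^0,y^0\in H^2$, apply this to the pair $(\cI(f-r^0)-Sf,\ y_f-\cI y^0)\in V_\eta^2$. It differs from $(r_f-r^0,y_f-y^0)$ by interpolation errors. For $\eta\le\epsilon$ we obtain
\begin{equation}\label{eq:strang}
\begin{split}
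N(r_f-r^0,y_f-y^0)\lesssim{}&\epsilon\eta\,(\|f\|_{H^2}+\|r^0\|_{H^2}+\|y^0\|_{H^2})\\
&+\sup_{v,q\in V_\eta}\frac{\mathsf B(r_f-r^0,y_f-y^0;v,q)}{N(v,q)} .
\end{split}
\end{equation}
The trace inequality gives $\|q\|_{L^2(\partial\Omega)}\lesssim\epsilon^{-1/2}N(v,q)$. Taking $r^0=y^0=0$ and using \eqref{eq:mixed} proves (a).

For (b), let $\phi(t)=e^{-t}(\cos t-\sin t)$. Then
\[
\phi''''=-4\phi,\quad\phi'(0)=-2,\quad\phi'''(0)=0,\quad\int_0^\infty\phi^2=\frac14,\quad\int_0^\infty(\phi'')^2=3 .
\]
Fix a small $\theta>0$. On each edge choose smooth functions $\zeta$ and $k$, with $\zeta$ vanishing near the vertices, such that $\|\zeta-\dn f\|_{L^2(\partial\Omega)}\le\theta$ and $|k-\kappa|\le\theta$. Use arclength $s$ and inward distance $t$ as coordinates.

Let $\chi(t)$ be a smooth cut-off equal to $1$ near $0$. Take its support so short that the sets $\operatorname{supp}\zeta\times\operatorname{supp}\chi$ are disjoint and each meets only its own edge. On these sets put
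\[
r^0=\frac{\epsilon\,\zeta(s)}{2k(s)}\,\phi\Big(\frac{k(s)t}\epsilon\Big)\chi(t),\qquad
y^0=-\frac{\epsilon\,\zeta(s)k(s)}2\,\phi''\Big(\frac{k(s)t}\epsilon\Big)\chi(t),
\]
and extend both functions by zero. Then $\dn r^0=\zeta$ and $\dn y^0=0$. Where $\chi=1$, we have $\epsilon^2\partial_t^2r^0=-y^0$ and $\epsilon^2\partial_t^2y^0=4k^4r^0$.

Derivatives in $s$ only introduce powers of $t/\epsilon$, which the decay of $\phi$ absorbs. Terms containing derivatives of $\chi$ are exponentially small. So, for fixed $\theta$,
\begin{gather*}
\|y^0+\epsilon^2\Delta r^0\|+\|4k^4r^0-\epsilon^2\Delta y^0\|=O(\epsilon^{7/2}),\\
\|r^0\|_{L^1}=O(\epsilon^2),\qquad\|r^0\|_{H^2}+\|y^0\|_{H^2}=O(\epsilon^{-1/2}).
\end{gather*}
The substitution $t\mapsto kt/\epsilon$ and the continuity of $w$ give
\begin{equation}\label{eq:profile}
\epsilon^{-3}(wr^0,r^0)\to\frac14\int_{\partial\Omega}\frac{\kappa^4}{k^3}\,\zeta^2,\qquad\epsilon^{-3}\|y^0\|^2\to\frac34\int_{\partial\Omega}k\,\zeta^2 .
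\end{equation}
They also give $\|(w-4k^4)r^0\|\le(O(\theta)+o(1))\epsilon^{3/2}$. Here and below, the constant in $O(\theta)$ does not depend on $\zeta$, $k$ or $\chi$.

By Green's formula,
\[
\mathsf B(r^0,y^0;v,q)=a(r^0,v)-\epsilon^2(\Delta y^0,v)+(y^0+\epsilon^2\Delta r^0,q)-\epsilon^2\int_{\partial\Omega}\zeta q .
\]
By \eqref{eq:weight}, $a(r^0,v)=(wr^0,v)+o(\epsilon^{3/2})\|v\|$. Subtract the last display from \eqref{eq:mixed} and use the trace inequality. This bounds the supremum in \eqref{eq:strang} by $(O(\theta)+o(1))\epsilon^{3/2}$. The other term of \eqref{eq:strang} is $O(\eta\epsilon^{1/2})=o(\epsilon^{3/2})$.

Consequently $\epsilon^{-3}I_n[r_f]$ and $\epsilon^{-3}\|y_f\|^2$ are within $O(\theta)+o(1)$ of the limits in \eqref{eq:profile}. Let $\theta\to0$.
\end{proof}

\begin{lemma}\label{lem:orders}
Let $I_n$ be regular, let $\|f\|_{H^2}\le1$, and let $x$ satisfy Assumptions~\ref{as:1}(iii) and~\ref{as:2}(i).

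(a) We have $\min_{v\in V_\eta}\|x-v\|\asymp\eta^2$, $\|b_\eta x\|\asymp\eta^{-1/2}$, $\|b_\eta f\|\lesssim\eta^{-1/2}$, and
\begin{equation}\label{eq:flux}
\|\Delta_\eta v+b_\eta f\|\lesssim1+\eta^{-2}\|f-v\|\qquad(v\in V_\eta).
\end{equation}

(b) We have $\cE(f)\lesssim m_n$ and $\cE(x)\asymp m_n$. If $\dn f=0$, then $\cE(f)\lesssim\rho^4$.

(c) We have $\|r_f\|_\infty\lesssim\rho^{1/2}$ and $\|r_x\|_\infty\lesssim\rho^{-1}\cE(x)^{1/2}$. If $I_n$ has a weight, then also $\|r_x\|_\infty\lesssim\rho^{-1}\|r_x\|$ and $\|r_x\|\gtrsim\rho^2$.
\end{lemma}

\begin{proof}
(a) The upper bounds in the first three claims follow from the interpolation, trace and inverse inequalities. The Hessian of $x$ is bounded away from zero on some disc, and the number of triangles in this disc is of order $\eta^{-2}$. By Taylor's formula on the inscribed circle, the squared $L^2$ distance from $x$ to the affine functions is $\gtrsim\eta^6$ on each such triangle. Hence $\|x-v\|^2\gtrsim\eta^4$.

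Next take a boundary segment on which $\dn x$ has constant sign and is bounded away from zero. Let $v$ be the sum of the hat functions of the nodes in its middle half. Then $|(b_\eta x,v)|\gtrsim1$ and $\|v\|\lesssim\eta^{1/2}$, so $\|b_\eta x\|\gtrsim\eta^{-1/2}$.

Finally, for $q\in V_\eta$, Green's formula gives
\[
(\Delta_\eta\cI f+b_\eta f,q)=(\Delta f,q)+(\nabla(f-\cI f),\nabla q)\lesssim\|q\|.
\]
Together with $\|\Delta_\eta(v-\cI f)\|\lesssim\eta^{-2}\|v-\cI f\|$, this proves \eqref{eq:flux}.

(b) For $\eta\le\epsilon$, the bound $\cE(f)\lesssim m_n$ follows from Lemma~\ref{lem:layer}(a). For $\eta>\epsilon$, and also for the bound when $\dn f=0$, take $v=\cI f$ in the definition of $\cE$ and use (a).

For the lower bound, by passing to subsequences we may assume that $\eta=o(\epsilon)$ or $\epsilon=O(\eta)$. In the first case, $\cE$ is comparable to the energy of the plain form, so Lemma~\ref{lem:layer}(b) gives $\cE(x)\asymp\epsilon^3\asymp m_n$. In the second case, (a) gives $\cE(x)\gtrsim\eta^4$. Moreover, \eqref{eq:flux} with $v=Sx$ gives $\epsilon^2\eta^{-1/2}\lesssim\epsilon^2+\cE(x)^{1/2}$, whence $\cE(x)\gtrsim\lambda/\eta$.

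(c) Comparison with $\cI f$ shows that
\begin{equation}\label{eq:crude}
\|f-v\|_\infty\lesssim\eta+\eta^{-1}\|f-v\|\qquad(v\in V_\eta).
\end{equation}
With (b), this proves the first claim for $\epsilon\le\eta$. For $\epsilon>\eta$, let $v_j$ be the function $Sf$ computed with $\epsilon_j=2^{-j}\epsilon$ in place of $\epsilon$. Stop at the first index $j_*$ with $\epsilon_{j_*}\le\eta$. For $j<j_*$, the upper bound in (b) gives
\[
\|v_j-v_{j+1}\|+\epsilon_j^2\|\Delta_\eta(v_j-v_{j+1})\|\lesssim\epsilon_j^{3/2}.
\]
By Lemma~\ref{lem:sup}, $\|v_j-v_{j+1}\|_\infty\lesssim\epsilon_j^{1/2}$. Summing over $j$ and adding $\|f-v_{j_*}\|_\infty\lesssim\eta^{1/2}$ proves the first claim.

For the other claims, use the same two cases as in (b). If $\epsilon=O(\eta)$, then $\|r_x\|\gtrsim\eta^2\asymp\rho^2$, and \eqref{eq:crude} gives $\|r_x\|_\infty\lesssim\rho^{-1}\|r_x\|\lesssim\rho^{-1}\cE(x)^{1/2}$. If $\eta=o(\epsilon)$, then $\|r_x\|_\infty\lesssim\rho^{1/2}$ and $\cE(x)\asymp\rho^3$. When there is a weight, Lemma~\ref{lem:layer}(b) also gives $\|r_x\|^2\asymp\rho^3$.
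\end{proof}

\begin{lemma}\label{lem:emp}
Use the notation of Appendix~\ref{app:clt}, and assume \eqref{eq:sup}, \eqref{eq:popsup} and $D^2=O(n)$. Put $F_n=\hat H_{g_n}-H$. For every deterministic sequence $b\in\mathcal G_n$,
\begin{gather*}
\sup_{\|a\|_n\le1}\Pn a^2=O_P(1),\qquad\sup_{\|a\|_n\le1}\|F_n[\cdot,a]\|_*=O_P(D^{3/4}/\sqrt n),\\
\|F_n[\cdot,b]\|_*=O_P(|b|_2\sqrt{D/n}),\qquad F_n[b]=O_P(\|b\|_\infty|b|_2/\sqrt n),\\
R[b]=O_P(|b|_2/n),\qquad\|R\|_*=O_P(\sqrt D/n).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\hat\mu_t$ be the empirical version of $\mu_t$, and let $\Xi_t=\hat\mu_t-\mu_t$. The maximal inequality for empirical distribution functions with bounded weights gives
\[
\varrho_n:=\sup_t|\Xi_t[1]|+\sup_t|(\hat\nu-\nu)([0,t])|=O_P(n^{-1/2}).
\]
So $\hat\mu_t[1]$ is bounded below on $[0,\tau]$ with probability tending to one, and we work on this event.

The function $t\mapsto\mu_t[ab]/\mu_t[1]-\bar a(t)\bar b(t)$ has supremum and total variation $O(|a|_2|b|_2)$. Integrating it by parts against $\hat\nu-\nu$, we obtain, for all $a$ and $b$,
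\begin{equation}\label{eq:Hdiff}
|F_n[a,b]|\lesssim\varrho_n|a|_2|b|_2+\int\Big\{|\Xi_t[ab]|+|\Xi_t[a]|\,|b|_2+|a|_2\,|\Xi_t[b]|+|\Xi_t[a]\,\Xi_t[b]|\Big\}\,d\hat\nu(t).
\end{equation}
For deterministic $a$, separate the first observation and condition on it. This gives
\begin{equation}\label{eq:loo}
\E\int\Xi_t[a]^2\,d\hat\nu(t)=\E\big[\delta_1\Xi_{Y_1}[a]^2\big]\lesssim|a|_2^2/n .
\end{equation}
Summing over $a=e_j$ and over $a=e_jb$, and using \eqref{eq:sup}, we get
\[
\E\int\|\Xi_t\|_*^2\,d\hat\nu\lesssim D/n,\qquad\E\int\|\Xi_t[\,\cdot\,b]\|_*^2\,d\hat\nu\lesssim|b|_2^2D/n .
\]
Inserting these bounds, and \eqref{eq:loo} for $a=b$ and $a=b^2$, into \eqref{eq:Hdiff} proves the second line of the lemma.

For the first line, fix $t$ and let $\bm e=(e_j)_j$. The matrix $(\Xi_t[e_je_k])_{jk}$ is the average $\bar M$ of $n$ independent copies of the centred version $M$ of $1\{Y\ge t\}e^{g_n(U)}\bm e(U)\bm e(U)^\top$. By \eqref{eq:sup}, $\|M\|_{\mathrm{op}}\lesssim D$ and $\E M^2\lesssim D\Sigma$ as matrices, where $\Sigma=\E\,\bm e(U)\bm e(U)^\top$ has norm at most $1$ and trace $O(D)$. Since $\tr(M_1M_2M_1M_2)\le\tr(M_1^2M_2^2)$ for symmetric matrices,
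\[
\E\|\bar M\|_{\mathrm{op}}^4\le\E\tr\bar M^4\le\frac{\E\tr M^4}{n^3}+\frac{3\tr\{(\E M^2)^2\}}{n^2}\lesssim\frac{D^4}{n^3}+\frac{D^3}{n^2}\lesssim\frac{D^3}{n^2}.
\]
At $t=0$ this bounds $\Pn a^2$, because $e^{g_n}$ is bounded below. At $t=Y_1$ the same estimate holds conditionally on the first observation, which itself contributes $O(D/n)$. With \eqref{eq:Hdiff}, this proves the first line.

For the last line, let $W_t[a]=\Xi_t[a]-\bar a(t)\Xi_t[1]$. Direct computation gives
\[
R[a]=\int W_t[a]\Big(\frac1{\mu_t[1]}-\frac1{\hat\mu_t[1]}\Big)d\hat\nu(t)-\int\frac{W_t[a]}{\mu_t[1]}\,d(\hat\nu-\nu)(t).
\]
The square of the first term is $\lesssim\varrho_n^2\int W_t[a]^2d\hat\nu$. By \eqref{eq:loo}, this integral has mean $O(|a|_2^2/n)$. The second term is a $V$-statistic of order two. Its kernel is centred in each argument and is bounded by a multiple of $|a(U_j)|+|a|_2$, also on the diagonal. Its second moment is therefore $O(|a|_2^2/n^2)$. Taking $a=b$ gives the bound on $R[b]$, and summing over $a=e_j$ gives the bound on $\|R\|_*$.
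\end{proof}

\end{document}
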